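# A Short Proof of the Goldman–Warmuth Mistake Bound for Learning Binary Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the mistake bound of Goldman and Warmuth for *Learn-Relation*, their polynomial-time weighted majority algorithm for learning noisy binary relations. The proof counts pairs of mistakes within each cluster of rows and divides by the size of the cluster before summing. It needs only the Cauchy–Schwarz inequality and the concavity of the logarithm. Both parts of the original theorem are obtained, for every update factor, partition and amount of noise. The result is also slightly stronger: the factor $3\lg k$ for a partition into $k$ clusters is replaced by the entropy of the cluster sizes, which is at most $\lg k$.

**Keywords:** on-line learning, mistake bounds, weighted majority voting, binary relation, double counting

## 1. Introduction

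In this paper we revisit the on-line learning of binary relations, a problem posed by Goldman, Rivest and Schapire (1993). The target is an unknown $n\times m$ matrix $M$ of bits. An adversary names its positions one at a time, each exactly once. In each such *trial* the learner guesses the entry and is then told its value. A wrong guess is a *mistake*. One hopes for few mistakes when the rows fall into a few clusters of similar rows.

For *pure* relations, which have only $k$ different rows, Goldman, Rivest and Schapire gave a polynomial-time algorithm making at most $km+n\sqrt{(k-1)m}$ mistakes. Goldman and Warmuth (1993, 1995) then designed *Learn-Relation*, which adapts the weighted majority method of Littlestone and Warmuth (1994) by keeping a weight for every pair of rows. Their main result (1995, Theorem 2) bounds its mistakes in terms of the size and noise of an arbitrary partition of the rows. For pure relations it gives $km+n\sqrt{3m\lg k}$.

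Their proof uses six lemmas, organized around the *force* of a mistake, which is the number of entries already known in the same cluster and column. For the square-root bound they solve a quadratic inequality in each cluster and then add the solutions. To bound that sum they show, by a Hessian computation in an appendix, that a function of the form

$$
(x,y)\mapsto\sqrt{xy-\frac{x^2}{m}+\frac{y^2}{2b}\lg\frac{n(n-1)}{y(y-1)}}
$$

is concave on a suitable region. Clusters with one row lie outside this region and are treated separately. Abe, Li and Nakamura (1995) follow the same plan, in the pure case, for an algorithm that also has weights between columns. Later bounds, such as those of Herbster, Pasteris and Pontil (2016), concern other algorithms. We know of no simpler published proof of the Goldman–Warmuth theorem.

Our contribution is a proof in which no sum of square roots arises. We divide the inequality for each cluster by the number of its rows, add these inequalities, and take one square root at the end. This removes the concavity computation and the special case. It also improves the constant, because the total weight is now charged once for the whole partition rather than once for each cluster. In addition, we replace forces by a count of pairs that does not refer to the order of the trials.

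Section 2 fixes notation, Section 3 describes the algorithm and gives the complete proof, and Section 4 concludes.

## 2. Preliminaries

We write $\lg$ for the logarithm to base 2 and $e$ for the base of the natural logarithm. Let $p=\{S^1,\ldots,S^{k_p}\}$ be a partition of the rows into nonempty clusters, and let $n_i=|S^i|$. The entries of cluster $i$ in column $j$ form *block* $(i,j)$. Let $\delta_{ij}$ be the smaller of the number of zeros and the number of ones in this block. The *size* of $p$ is $k_p$, and its *noise* and *entropy* are

$$
\alpha_p=\sum_{i,j}\delta_{ij},\qquad H_p=\sum_i\frac{n_i}{n}\lg\frac{n}{n_i}.
$$

We use the Cauchy–Schwarz inequality in the form

$$
\sum_t\frac{u_t^2}{v_t}\ \ge\ \frac{\left(\sum_t u_t\right)^2}{\sum_t v_t}\qquad(v_t>0). \tag{1}
$$

We also use two consequences of the concavity of the logarithm. One is the tangent bound $\lg z\le(z/e)\lg e$ for $z>0$. The other is Jensen's inequality: $\sum_t q_t\lg z_t\le\lg\sum_t q_tz_t$ for positive $z_t$ and nonnegative $q_t$ with sum 1. In particular, $H_p\le\lg k_p$.

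## 3. The Algorithm Learn-Relation

Figure 1 shows the algorithm of Goldman and Warmuth. For distinct rows $r$ and $s$, the symbols $w(r,s)$ and $w(s,r)$ name the same variable.

```
Learn-Relation(γ), where 0 ≤ γ < 1

Start with w(r,s) = 1 for all distinct rows r and s.
When position (r,j) is presented:
1. For v = 0,1, let R_v be the set of rows whose entry in column j
   is already known to be v, and let W_v be the sum of w(r,s)
   over s in R_v.
2. Guess 1 if W_1 ≥ W_0, and 0 otherwise.
3. Learn the true bit v.
4. If the guess was wrong:
      multiply w(r,s) by 2−γ for each s in R_v;
      multiply w(r,s) by γ   for each s in R_(1−v).
```

*Figure 1.* The polynomial-time algorithm of Goldman and Warmuth (1995).

Following them, we take $\gamma=2\beta/(1+\beta)$ with $\beta\in[0,1)$, and put

$$
a=\lg\frac{2}{1+\beta}>0,\qquad b=\lg\frac1\beta>0.
$$

The two update factors are then $2-\gamma=2^a$ and $\gamma=2^{a-b}$. (For the meaning of $b$ when $\beta=0$, see Note 1.)

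### 3.1. The Analysis

Fix a matrix, an order of presentation and a partition $p$, and drop the subscript from $k_p$, $\alpha_p$ and $H_p$. Sums over $r,s$ run over ordered pairs of rows. They include the pairs with $r=s$, for which we define the constant weight $w(r,r)=1$.

As usual for weighted majority voting, we compare an upper bound on the total weight with a lower bound on selected weights. The upper bound is due to Goldman and Warmuth (1995, Lemma 6), and we include its proof.

**LEMMA 1** *At all times, $\sum_{r,s}w(r,s)\le n^2$.*

**Proof:** The sum starts at $n^2$. If a mistake is made and the true bit is $v$, then $W_v\le W_{1-v}$, so the sum changes by $2(1-\gamma)(W_v-W_{1-v})\le0$. Other trials leave it unchanged. ■

From now on $w$ denotes the final weights. Let $x_{ij}$ be the number of mistakes in block $(i,j)$, and let

$$
L_i=\sum_{r,s\in S^i}\lg w(r,s).
$$

The lower bound comes from counting pairs of entries in a common column, as in the argument of Kővári, Sós and Turán (1954). It takes the place of Lemmas 2–5 of Goldman and Warmuth, from which the count of disagreeing pairs is taken.

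**LEMMA 2** *For every cluster $i$,*

$$
a\sum_j x_{ij}(x_{ij}-1)\ \le\ L_i+2b\sum_j\delta_{ij}(n_i-\delta_{ij}).
$$

**Proof:** Take distinct rows $r,s\in S^i$. Let $c(r,s)$ be the number of columns in which both of their entries were mispredicted, and let $d(r,s)$ be the number in which their entries differ.

Column $j$ can affect $w(r,s)$ only when the later of $M_{rj}$ and $M_{sj}$ is presented, and it does so exactly when that trial is a mistake. The update adds $a$ to $\lg w(r,s)$, and also subtracts $b$ if the two entries differ. There are at least $c(r,s)$ additions and at most $d(r,s)$ subtractions, so

$$
a\,c(r,s)\le\lg w(r,s)+b\,d(r,s).
$$

Sum this over the ordered pairs of distinct rows of $S^i$. Column $j$ contributes $x_{ij}(x_{ij}-1)$ to the sum of $c$, and $2\delta_{ij}(n_i-\delta_{ij})$ to the sum of $d$. The logarithms add up to $L_i$, since $\lg w(r,r)=0$. ■

The theorem follows by adding these inequalities in two ways, first with coefficients $1$ and then with coefficients $1/n_i$.

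**THEOREM 1** *Let $\beta\in[0,1)$ and $\gamma=2\beta/(1+\beta)$. For every matrix, every order of presentation and every partition $p$ of the rows, the number $\mu$ of mistakes made by Learn-Relation$(\gamma)$ satisfies*

$$
\mu\le k_pm+\min\left\{
\frac{\frac{n^2}{2e}\lg e+\alpha_p\left(n-\frac{\alpha_p}{k_pm}\right)\lg\frac1\beta}{\lg\frac2{1+\beta}},\ 
\sqrt{\frac{mn^2H_p+2\alpha_p(mn-\alpha_p)\lg\frac1\beta}{\lg\frac2{1+\beta}}}
\right\}.
$$

**Proof:** Set aside the first mistake in each block by putting $y_{ij}=\max\{x_{ij}-1,0\}$ and $Y=\sum_{i,j}y_{ij}$. There are $km$ blocks, so $\mu\le km+Y$ and it suffices to bound $Y$. Since $y_{ij}$ is a nonnegative integer, the quantity $x_{ij}(x_{ij}-1)=y_{ij}(y_{ij}+1)$ is at least $2y_{ij}$ and at least $y_{ij}^2$.

*First bound.* Summing Lemma 2 over $i$ and using $n_i\le n$ gives

$$
2aY\ \le\ \sum_iL_i+2b\Big(n\alpha-\sum_{i,j}\delta_{ij}^2\Big)
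\ \le\ \frac{n^2}{e}\lg e+2b\Big(n\alpha-\frac{\alpha^2}{km}\Big).
$$

The last step applies the tangent bound and Lemma 1 to $\sum_iL_i$, and applies (1), with all $v_t=1$, to $\sum_{i,j}\delta_{ij}^2$. Dividing by $2a$ gives the first bound.

*Second bound.* Dividing Lemma 2 by $n_i$ and then summing gives

$$
a\sum_{i,j}\frac{y_{ij}^2}{n_i}\ \le\ \sum_i\frac{L_i}{n_i}+2b\Big(\alpha-\sum_{i,j}\frac{\delta_{ij}^2}{n_i}\Big).
$$

Apply (1) to both sums of squares. Since $\sum_{i,j}n_i=mn$, we get

$$
\frac{aY^2}{mn}\ \le\ \sum_i\frac{L_i}{n_i}+2b\Big(\alpha-\frac{\alpha^2}{mn}\Big). \tag{2}
$$

Give each ordered pair $r,s\in S^i$ the coefficient $1/(nn_i)$. These coefficients have sum $\sum_in_i/n=1$, so Jensen's inequality and Lemma 1 yield

$$
\frac1n\sum_i\frac{L_i}{n_i}-H
=\sum_i\sum_{r,s\in S^i}\frac1{nn_i}\lg\frac{n_i\,w(r,s)}{n}
\ \le\ \lg\sum_i\sum_{r,s\in S^i}\frac{w(r,s)}{n^2}\ \le\ 0. \tag{3}
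$$

Thus $\sum_iL_i/n_i\le nH$. Substituting in (2) gives $aY^2\le mn^2H+2b\alpha(mn-\alpha)$, which is the second bound. ■

Replacing $H_p$ by its upper bound $3\lg k_p$ and minimizing over $p$ gives Theorem 2 of Goldman and Warmuth (1995); see Note 2. Their tuning of $\beta$ (their Theorem 3) relies on that statement and on no part of its proof, so it carries over unchanged.

For pure relations we take $\beta=0$ and group identical rows, so that $a=1$ and $\alpha_p=0$.

**COROLLARY 1** *If $M$ has at most $k$ different rows, then the number of mistakes made by Learn-Relation$(0)$ is at most*

$$
km+\min\left\{\frac{n^2}{2e}\lg e,\ n\sqrt{m\lg k}\right\}.
$$

Since $\lg k\le k-1$ for every positive integer $k$, this never exceeds the bound $km+n\sqrt{(k-1)m}$ of Goldman, Rivest and Schapire. The earlier expression $km+n\sqrt{3m\lg k}$ exceeds it for $2\le k\le11$. In the example $m=n=1000$, $k=50$ considered by Goldman and Warmuth, the noise-free guarantee drops from 180,121 mistakes to 125,125.

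## 4. Concluding Remarks

We have derived both parts of the Goldman–Warmuth bound from one count of pairs and the fact that the total weight never grows. The coefficients $1/(nn_i)$ that shorten the proof have a simple meaning. They describe a uniformly random row $r$ together with a uniformly random row $s$ of the same cluster. Inequality (3) is Gibbs' inequality for this distribution against the normalized weights. Comparing weights with a target distribution in this way is a standard device in the analysis of multiplicative updates (see Littlestone, 1989). Here the relative entropy of the target with respect to the initial uniform weights is exactly $H_p$, which explains its place in the bound.

We have not addressed lower bounds. In particular, the proof does not decide the conjecture of Goldman and Warmuth that the order $n\sqrt{m\lg k}$ is tight for *Learn-Relation*.

## Notes

1. When $\beta=0$ we have $b=\infty$, and we read $0\cdot\infty$ as $0$. If $\alpha_p>0$, both bounds of Theorem 1 are infinite, because $\alpha_p\le mn/2$, and there is nothing to prove. If $\alpha_p=0$, no weight within a cluster is ever multiplied by $\gamma$, and the analysis holds with the terms containing $b$ deleted. In that case, and whenever $\beta>0$, every weight whose logarithm we take is positive.

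2. The first bound is printed by Goldman and Warmuth (1995) with $\alpha_p/(km)$, without a subscript on $k$. Their proof gives $\alpha_p/(k_pm)$, as stated here. This implies the printed form for every $k\ge k_p$.
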